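# How Fast Can Liquidity Grow under Center-Price Information Incorporation?

Claude

*Autonomous unpublished manuscript*

Abernethy, Frongillo, Li, and Vaughan proposed *center-price information incorporation* (CII) as a way around their impossibility theorem for market makers, and conjectured that their perspective market satisfies it. We disprove the conjecture and determine when CII can be combined with bounded loss, no arbitrage, increasing liquidity, and shrinking spread. Throughout, the set of payoff vectors is compact with at least two points, and volume is measured by a norm. If some nonzero bundle is riskless, as in every complete market, no volume-parameterized market has all five properties. Otherwise, a new market maker, the *envelope market*, has all five, with any prescribed smooth, concave, sublinear growth of liquidity and with spread of optimal order. Perspective markets fall far short of this. With finitely many outcomes and at least two securities, and under their original regularity conditions, CII limits their liquidity at volume $v$ to $\exp(o(\sqrt{\log v}))$. For these markets, when no nonzero bundle is riskless, an integral test identifies exactly the attainable concave growth rates.

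Additional Key Words and Phrases: Prediction markets; adaptive liquidity; lower bounds

## 1. INTRODUCTION

An *automated market maker* quotes prices for securities whose payoffs depend on a future event. Since these prices are read as forecasts, they should move in the direction in which traders bet. A *cost-function market*, which prices trades with a fixed convex potential, has this property, and can also guarantee bounded loss and no arbitrage [Chen and Pennock 2007; Abernethy et al. 2013]. Its liquidity, however, does not grow with trading activity.

Several designs use a bid-ask spread to pay for growing liquidity [Othman and Sandholm 2012; Li and Vaughan 2013]. Abernethy, Frongillo, Li, and Vaughan [2014], henceforth AFLV, unified them as *volume-parameterized markets* (VPMs), whose potential $C(q,v)$ depends on the outstanding shares $q$ and the volume $v$. They proved that, with finitely many outcomes and at least two securities, no non-trivial market combines information incorporation with bounded loss, no arbitrage, increasing liquidity, and shrinking spread. Their *perspective market*
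$$C(q,v)=\alpha(v)\,U\big(q/\alpha(v)\big)+g(v)\tag{1}$$
has the last four properties. Here $U$ is a cost function and $\alpha(v)$ is the liquidity.

In place of information incorporation, AFLV proposed CII: buying a bundle should never lower the *center* of its bid-ask spread. They proved CII for (1) with one security when $\alpha$ is concave and $v\alpha'/\alpha\le1$, and conjectured the same for any number of securities (their Conjecture 5.6). Later work has used growing liquidity in private markets [Frongillo and Waggoner 2018], adapted VPMs to quadratic payment rules [Nueve and Waggoner 2025], and selected liquidity by online learning [Nueve et al. 2026]. To our knowledge the conjecture has remained open, as has the question of whether any VPM with several securities combines CII with the other four properties.

We answer both questions and find the attainable rates, which Table I summarizes. Section 2 shows that a riskless bundle makes the five properties incompatible for every VPM. Section 4 shows that, with finitely many outcomes and at least two securities, a regular perspective market with sublinear liquidity can satisfy CII only if
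$$E(\alpha):=\int_0^\infty\Big(\frac{v\,\alpha'(v)}{\alpha(v)}\Big)^2\,\frac{dv}{v}<\infty.\tag{2}$$
This excludes every positive power of $v$, however $U$ is chosen, and a matching construction shows that the test is sharp. Section 5 shows that this limit belongs to the form (1). When there is no riskless bundle, the envelope market attains every smooth concave sublinear rate, with a spread whose order could not be improved even by giving up CII.

| Securities | Regular perspective markets | All VPMs |
|---|---|---|
| Some riskless bundle | impossible | impossible |
| No riskless bundle | exactly those $\alpha$ with $E(\alpha)<\infty$ | every $\alpha$, with spread $O(\alpha'(v))$ |

Table I: Liquidity schedules $\alpha$ (Definition 3.1) attainable for large $v$ together with all five properties, for finitely many outcomes and at least two securities. The last column needs neither restriction.

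*Tools from convex analysis.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $R^*$ for the convex conjugate of $R$. We use standard facts about conjugates [Rockafellar 1997], in particular that the conjugate of a $\mu$-strongly convex function has a $1/\mu$-Lipschitz gradient. We also use Danskin's theorem [1967] in the following form. Suppose $F(y,u)$ and $\nabla_yF(y,u)$ are continuous, $u$ ranges over a compact set, and $F(y,\cdot)$ has a unique maximizer $u(y)$. Then $u(y)$ is continuous and $\max_uF(y,u)$ has gradient $\nabla_yF(y,u(y))$.

## 2. THE MODEL AND AN IMPOSSIBILITY

### 2.1. The model

There are $k$ securities with payoff function $\phi:\Omega\to\mathbb R^k$. We assume throughout that $\phi(\Omega)$ is compact and has at least two points. The *price space* is $\Pi=\mathrm{ConvHull}(\phi(\Omega))$, and $\sigma(r)=\max_{p\in\Pi}p\cdot r$ is the largest payoff of bundle $r$. A *riskless bundle* is a vector $n\ne0$ for which $n\cdot\phi$ is constant. One exists exactly when $\Pi$ has empty interior.

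A VPM is given by a differentiable function $C:\mathbb R^k\times\mathbb R_+\to\mathbb R$ and a volume update $f$. As in AFLV's treatment of CII, $f$ is a norm. The market starts in state $(0,0)$. Buying $r$ in state $(q,v)$ moves it to $(q+r,v+f(r))$ and costs
$$N(r;q,v)=C(q+r,v+f(r))-C(q,v).$$
The reachable, or *valid*, states are those with $f(q)\le v$. Write $\nabla_1$ and $\nabla_2$ for derivatives in $q$ and $v$. The *center price* is $\nabla_1C$, and the instantaneous spread of $r$ is $2f(r)\nabla_2C$.

The desiderata are those of AFLV. They concern valid states, and limits are uniform over valid states as $v\to\infty$.

1. **Bounded worst-case loss (WCL).** $\sigma(q)-C(q,v)+C(0,0)$ is bounded above.
2. **No arbitrage (ARB).** Any sequence of purchases with sum $r$ costs at least $\min_\omega\phi(\omega)\cdot r$.
3. **Increasing liquidity (L).** $N(r;q,v)-N(r;q+r',v+f(r'))\to0$ for all $r,r'$.
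4. **Shrinking spread (SS).** $N(r;q,v)+N(-r;q,v)\to0$ for all $r$.
5. **Center-price information incorporation (CII).** $\nabla_1C(q+r,v+f(r))\cdot r\ge\nabla_1C(q,v)\cdot r$ for all $r$.

### 2.2. Impossibility

**THEOREM 2.1.** *If there is a riskless bundle, no VPM satisfies WCL, ARB, L, SS, and CII.*

PROOF. Suppose $C$ satisfies all five. Let $n\cdot\phi\equiv c_0$ with $f(n)=1$.

CLAIM 1. $n\cdot\nabla_1C=c_0$ *at every valid state.*

Put $m=n\cdot\nabla_1C-c_0$. Applying ARB to $\pm\epsilon n$ and letting $\epsilon\downarrow0$ gives $\nabla_2C\ge|m|$. Suppose $m(q,v)=\eta>0$. By CII, $m\ge\eta$ on the ray $(q+tn,v+t)$, $t\ge0$. By the mean value theorem, $n$ costs at least $c_0+2\eta$ at every state on this ray. By ARB, $-n$ costs at least $-c_0$. This contradicts SS. Replacing $n$ by $-n$ excludes $m<0$.

CLAIM 2. $C(q,v)=W(q)+g(v)$ *on valid states, for some $W$ and $g$ with $W(0)=0$.*

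By Claim 1, $C(q+tn,v)=C(q,v)+tc_0$ whenever both states are valid. Hence $\nabla_1C(q+tn,v)=\nabla_1C(q,v)$ whenever $f(q)<v$ and $f(q+tn)<v$.

Fix $0<v<v'$ and $e\in\mathbb R^k$. For $\epsilon>0$ with $\epsilon f(e)<v'-v$, choose $t$ so that $r=\epsilon e+tn$ has $f(r)=v'-v$. For $f(q)<v$, CII for $r$ then reduces to
$$e\cdot\big(\nabla_1C(q+\epsilon e,v')-\nabla_1C(q,v)\big)\ge0.$$
So $C(q+\epsilon e,v')-C(q,v)$ is nondecreasing in direction $e$ on the ball $\{f(q)<v\}$. Letting $\epsilon\downarrow0$, the same holds for $C(q,v')-C(q,v)$. As $e$ is arbitrary, this difference is constant on the ball and its closure. The claim follows with $g(v)=C(0,v)$.

Now SS for the bundle $tn$ gives $g(v+t)-g(v)\to0$ for every $t>0$, so $g(v)=o(v)$. Property L at $q=0$ then gives $W(r)=W(r+r')-W(r')$. Being additive and continuous, $W(q)=\ell\cdot q$ for some $\ell$. Choose $\omega$ with $z=\phi(\omega)-\ell\ne0$. If the only purchase is $tz$ and $\omega$ occurs, the market maker loses $t|z|^2-o(t)$, contradicting WCL. □

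### 2.3. Intuition and implications

A riskless bundle adds volume without expressing an opinion. It can be attached to a tiny bet in any direction, so CII forbids volume from moving the center price at all. The all-ones bundle plays a related role in the impossibility theorem of Othman et al. [2013] for translation-invariant markets, and in Section 2.3 of AFLV.

Theorem 2.1 covers every complete market. Deleting one security from a complete market removes its riskless bundles without changing the net bets available. We next ask what is possible once this has been done.

## 3. USEFUL TOOLS

The proofs for this section are in Appendix A.

*Definition 3.1.* A *liquidity schedule* is a concave $C^1$ function $\alpha:[0,\infty)\to(0,\infty)$ with $\alpha(v)\to\infty$ and $\alpha'(v)\to0$. A VPM *realizes* $\alpha$ if $C$ is $C^1$ and, for some constant $A$,

- (i) $\nabla_1C(\cdot,v)$ takes values in $\Pi$ and is $A/\alpha(v)$-Lipschitz;
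- (ii) $0\le\nabla_2C(q,v)\le A\alpha'(v)$ for all $q,v$;
- (iii) $C(q,v)\ge\sigma(q)$ on valid states.

Every schedule satisfies $\alpha'>0$ and $v\alpha'(v)<\alpha(v)$.

**LEMMA 3.2.** *A VPM that realizes a schedule satisfies WCL, ARB, L, and SS.*

The next lemma applies the familiar trade-off between loss and depth [Chen and Pennock 2007; Abernethy et al. 2013] at a fixed volume. It does not assume CII.

**LEMMA 3.3.** *Suppose a VPM satisfies WCL, and satisfies (i) for some positive function $\alpha$. Then $C(0,v)\ge c\min\{\alpha(v),v\}-O(1)$ for some $c>0$. Consequently, L and SS force $\alpha(v)=o(v)$, and if $\alpha$ is a schedule, then $\nabla_2C(0,v)$ is not $o(\alpha'(v))$.*

Both of our constructions use Gaussian smoothing of a support function, a device from online learning [Abernethy, Lee, Sinha, and Tewari 2014].

**LEMMA 3.4.** *Let $\gamma$ be the support function of a compact convex set with nonempty interior. For $t\ge0$ let $\Gamma(x,t)=\mathbb E\,\gamma(x+t\xi)$, where $\xi$ is a standard Gaussian vector. Then $\Gamma$ is convex, Lipschitz, positively homogeneous, and nondecreasing in $t$. For $t>0$ it is smooth, its second partial derivatives are $O(1/t)$ uniformly in $x$, and $\nabla_x^2\Gamma\succ0$.*

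The last tool is a concave version of the regularized distance of Lieberman [1985].

**LEMMA 3.5.** *If $0\in\operatorname{int}\Pi$, there is a smooth concave function $h:\operatorname{int}\Pi\to(0,1]$ that tends to $0$ at the boundary, and for which $|\nabla h|$ and $h\|\nabla^2h\|$ are bounded.*

## 4. THE PERSPECTIVE MARKET

Call the market (1) *regular* if:

- $U=R^*$, where $R$ is closed and convex with domain $\Pi$ and $|R|\le M$ there, for some $M>0$;
- $U$ is twice differentiable with $\nabla^2U\preceq SI$, for some $S>0$;
- $\alpha$ is positive, nondecreasing, and $C^1$.

These conditions are among those of AFLV's Section 5.2. Their Theorem 5.2 also assumes $\alpha'\to0$, and hence $\alpha(v)=o(v)$. We write
$$X(v)=v/\alpha(v),\qquad\theta(v)=v\alpha'(v)/\alpha(v),$$
so that $X'/X=(1-\theta)/v$ and $E(\alpha)=\int_0^\infty\theta^2\,dv/v$.

### 4.1. A counterexample and the sharp condition

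AFLV's own example already refutes the conjecture. Take $\phi(\Omega)=\{0,1\}^2$ and $U(x)=\log(1+e^{x_1})+\log(1+e^{x_2})$, with $\alpha(v)=\sqrt{1+v}$ and $f$ the $\ell_1$ norm. In state $q=(10,89)$, $v=99$, buy $r=(1,299)$. Then $q/\alpha$ moves from $(1,8.9)$ to $(0.55,19.4)$. The first center price falls by more than $0.096$, while the second rises by less than $e^{-8.9}$. Since $299e^{-8.9}<0.041$, the center price of $r$ falls.

The added liquidity pulls the first price toward $1/2$, and the second price has too little room left to compensate. To see how much a different $U$ can help, say that $\Pi$ has a *flat face* if some nonzero linear functional attains its maximum over $\Pi$ at two distinct points. This holds whenever $\Omega$ is finite and $k\ge2$: take a facet normal or a riskless bundle.

**THEOREM 4.1.**

*(a) Suppose $\Pi$ has a flat face. If a regular perspective market with $\alpha(v)=o(v)$ satisfies CII, then $E(\alpha)<\infty$. In particular, $\log\alpha(v)=o(\sqrt{\log v})$.*

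*(b) Suppose there is no riskless bundle. For every schedule $\alpha$ with $E(\alpha)<\infty$, some regular perspective market satisfies WCL, ARB, L, SS, and CII, and has liquidity function equal to $\alpha$ for all large $v$.*

For example, when both hypotheses on $\Pi$ hold, the rate
$$\alpha(v)=\exp\Big(\frac{\sqrt{\log v}}{(\log\log v)^{\beta}}\Big)$$
is attainable if and only if $\beta>1/2$.

Both parts rest on a local description of CII that is exact up to a constant factor.

**LEMMA 4.2.** *For a regular perspective market and a constant $\kappa$, consider the condition*
$$\alpha'(v)^2f(n)^2\;x^\top\nabla^2U(x)\,x\;\le\;\kappa\;n^\top\nabla^2U(x)\,n\qquad\text{for all }n,v,x\text{ with }f(x)\le X(v).\tag{3}$$
*With $\kappa=1$ it implies CII. With $\kappa=9$ it is implied by CII.*

PROOF. Put $x=q/\alpha(v)$ and $H=\nabla^2U(x)$. Differentiating the center price of $r$ along a purchase of $r$ shows that CII is equivalent to
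$$r^\top Hr\ge\alpha'(v)f(r)\,r^\top Hx\tag{4}$$
for all $r$ and all valid states. By Cauchy–Schwarz, (3) with $\kappa=1$ implies (4).

Conversely, assume (4). We may suppose that $\alpha'(v)>0$, $x^\top Hx>0$, $f(n)=1$, and $n^\top Hx\ge0$. Taking $r=x$ gives $\alpha'(v)f(x)\le1$. Now take $r=n+tx$ with $t=\alpha'(v)/3$. Then $f(r)\ge2/3$, so $\alpha'(v)f(r)\ge2t$, and (4) gives
$$n^\top Hn+2t\,n^\top Hx+t^2x^\top Hx\;\ge\;2t\,n^\top Hx+2t^2x^\top Hx.$$
Thus $n^\top Hn\ge t^2x^\top Hx$. □

### 4.2. Proof of Theorem 4.1(a)

Let $n$, with $f(n)=1$, be maximized over $\Pi$ at distinct points $p^+$ and $p^-$. Choose $e$ with $f(e)=1$ and $d:=e\cdot(p^+-p^-)>0$. For $s\in\mathbb R$ and $y\ge0$, set
$$u(s,y)=U(se+yn)-y\sigma(n).$$
Since $|U-\sigma|\le M$,
$$\max\{s\,e\cdot p^+,\;s\,e\cdot p^-\}-M\;\le\;u(s,y)\;\le\;\sigma(se)+M.\tag{5}$$
Let $B=8M/d$ and $\lambda(y)=\int_{-B}^Bu_{yy}(s,y)\,ds$.

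**Bounded loss limits the curvature normal to the face.** The function $u(s,\cdot)$ is convex and bounded, so it is nonincreasing. Integration by parts gives $\int_0^Yy\,u_{yy}\,dy\le u(s,0)-u(s,Y)$. By (5), this is bounded uniformly in $Y$ and $|s|\le B$. Hence
$$\int_0^\infty y\,\lambda(y)\,dy<\infty.\tag{6}$$

**The curvature along the face persists.** By (5), $u(B,y)+u(-B,y)-2u(0,y)\ge Bd-4M=Bd/2$. By convexity,
$$\int_{-B}^Bu_{ss}\,ds=u_s(B,y)-u_s(-B,y)\ge d/2.$$
As $u_{ss}\le S|e|^2$, the range $|s|\le d/(8S|e|^2)$ contributes at most $d/4$. So there is $c>0$ with
$$\int_{-B}^Bs^2u_{ss}(s,y)\,ds\ge c\qquad\text{for all }y\ge0.\tag{7}$$

**CII links the two.** Suppose $0<y\le X(v)-B$ and $|s|\le B$. Then $x=se+yn$ has $f(x)\le X(v)$. Write $|z|_H=(z^\top\nabla^2U(x)z)^{1/2}$. Lemma 4.2 gives $\alpha'(v)|x|_H\le3|n|_H$, and the triangle inequality gives $|s|\,|e|_H\le|x|_H+y|n|_H$. Therefore
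$$\min\{\alpha'(v),1/y\}\,|s|\,|e|_H\le4|n|_H.$$
Here $|e|_H^2=u_{ss}$ and $|n|_H^2=u_{yy}$. Squaring, integrating in $s$, and using (7), we obtain
$$c\,\min\{\alpha'(v),1/y\}^2\le16\,\lambda(y).\tag{8}$$

By assumption $X=X(v)\to\infty$. Once $X\ge2B$, multiply (8) by $y$ and integrate over $[X/4,X/2]$. Since $\alpha'=\theta/X$, this gives
$$\frac{3c}{32}\min\{\theta(v),1\}^2\le16\int_{X/4}^\infty y\,\lambda(y)\,dy.$$
By (6), $\theta(v)\to0$.

Choose $v_0$ so that $\theta\le1/2$ and $X\ge2B$ on $[v_0,\infty)$, and put $y(v)=X(v)/2$. On this interval, $y'/y\ge1/(2v)$ and $\alpha'=\theta/(2y)\le1/y$. Thus (8) reads $c\,\theta^2\le64y^2\lambda(y)$, and
$$\int_{v_0}^\infty\theta^2\,\frac{dv}v\le\frac{128}{c}\int_0^\infty y\,\lambda(y)\,dy<\infty.$$
This proves $E(\alpha)<\infty$. Finally, Cauchy–Schwarz gives, for $v>v_1>0$,
$$\log\frac{\alpha(v)}{\alpha(v_1)}=\int_{v_1}^v\theta(w)\,\frac{dw}w\le\Big(\int_{v_1}^\infty\theta(w)^2\,\frac{dw}w\Big)^{1/2}\sqrt{\log(v/v_1)}.$$
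The first factor is arbitrarily small for large $v_1$. □

### 4.3. Proof of Theorem 4.1(b)

Let $U_1=\Gamma(\cdot,1)$, with $\Gamma$ from Lemma 3.4 for $\gamma=\sigma$. Since $\Gamma(x,t)=tU_1(x/t)$, we have $x^\top\nabla^2U_1(x)x=\partial_t^2\Gamma(x,1)$. By that lemma and compactness, there are $a_0,a_1>0$, depending only on $\Pi$ and $f$, such that
$$x^\top\nabla^2U_1(x)x\le a_1\ \text{ for all }x,\qquad n^\top\nabla^2U_1(x)n\ge a_0f(n)^2\ \text{ if }f(x)\le1.\tag{9}$$

We first arrange that $E(\alpha)\le a_0/(2a_1)$. Replacing $\alpha$ on $[0,v_0]$ by its tangent line at $v_0$ gives another schedule. For it, $[0,v_0]$ contributes at most $\theta(v_0)^2/\big(2(1-\theta(v_0))^2\big)$ to (2). Since $E(\alpha)<\infty$ implies $\liminf_{v\to\infty}\theta(v)=0$, a suitable large $v_0$ makes both this contribution and the tail of (2) as small as we wish.

Let $\nu$ be the finite measure on $(0,\infty)$ with $\nu((v,\infty))=\alpha'(v)^2$. The function $X$ is increasing with $X(0)=0$, so Tonelli's theorem gives
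$$\int X^2\,d\nu=\int_0^\infty2XX'\alpha'^2\,dv=2\int_0^\infty(1-\theta)\theta^2\,\frac{dv}v\le2E(\alpha).$$
In particular, $m:=\int X\,d\nu$ is finite and positive. Define
$$U(x)=\frac1m\int X(w)\,\Gamma\big(x,X(w)\big)\,d\nu(w),\qquad\text{so that}\qquad\nabla^2U(x)=\frac1m\int\nabla^2U_1\Big(\frac{x}{X(w)}\Big)\,d\nu(w).$$
Differentiation under the integral is justified by dominated convergence. The Hessian is continuous, bounded, and positive definite.

Since $0\le\Gamma(x,t)-\sigma(x)\le O(t)$ and $\int X^2d\nu<\infty$, we have $\sigma\le U\le\sigma+M$ for some $M$. Hence $R=U^*$ has domain $\Pi$, and $-M\le R\le0$ there. The market is therefore regular. By Legendre duality, $R$ also meets AFLV's remaining conditions: it is strongly convex and twice differentiable in the interior, and $|\nabla R|\to\infty$ at the boundary.

Take $g=0$. Then $C\ge\sigma$, $\nabla_1C=\nabla U(q/\alpha)$, and $\nabla_2C=-\alpha'R(\nabla U(q/\alpha))\in[0,M\alpha']$. So $C$ realizes $\alpha$, and Lemma 3.2 gives WCL, ARB, L, and SS.

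Finally, suppose $f(x)\le X(v)$. Then $f(x/X(w))\le1$ for all $w>v$, and (9) gives
$$n^\top\nabla^2U(x)n\ge\frac{a_0}{m}f(n)^2\alpha'(v)^2,\qquad x^\top\nabla^2U(x)x\le\frac{2a_1E(\alpha)}m\le\frac{a_0}m.$$
This is (3) with $\kappa=1$, so CII holds. □

## 5. A NEW MARKET MAKER

A perspective market rescales its conjugate $R$ everywhere at once, including near the boundary of $\Pi$, where prices have little room to move. The envelope market keeps the conjugate fixed in a boundary layer, which becomes thinner as volume grows.

**THEOREM 5.1.** *Suppose there is no riskless bundle. For every norm $f$ and every liquidity schedule $\alpha$, some VPM realizes $\alpha$ and satisfies WCL, ARB, L, SS, and CII.*

For instance, price impact $O(v^{-a})$ and instantaneous spread $O(v^{a-1})$ are attainable together for every $0<a<1$. By Lemma 3.3, the order of the spread is optimal for every schedule. Together with Theorem 2.1, this gives a complete answer to the existence question.

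**COROLLARY 5.2.** *A VPM satisfying WCL, ARB, L, SS, and CII exists if and only if there is no riskless bundle.*

### 5.1. Definition of the envelope market

Translating the payoffs by $\ell$ corresponds to adding $\ell\cdot q$ to $C$, and scaling them corresponds to scaling $C$. We may thus assume that $0\in\operatorname{int}\Pi$ and that $\Pi$ lies in the Euclidean unit ball. Let $h$ be given by Lemma 3.5.

Replacing $\alpha$ by a small multiple of $\alpha+\sqrt\alpha$ changes $\alpha$ and $\alpha'$ only by bounded factors. We may thus also assume that $\alpha'$ is strictly decreasing and that $\alpha'(0)\le h(0)/4$.

Let $\chi(z)=3e^{-\sqrt z}$ for $z>0$. For $p\in\operatorname{int}\Pi$, define
$$\psi_v(p)=\tfrac12|p|^2-1+\chi\Big(\frac{h(p)}{\alpha'(v)}\Big),\qquad\rho_v(p)=\tfrac12\alpha(0)|p|^2+\int_0^v\alpha'(w)\,\psi_w(p)\,dw.$$
The family $\rho_v$ accumulates convex regularizers, as adaptive follow-the-regularized-leader algorithms do [McMahan 2017]. The market uses its upper envelope over all *future* volumes.

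*Definition 5.3.* The *envelope market* with parameters $\delta\in(0,1]$ and $D>0$ is
$$C(q,v)=\max_{p\in\operatorname{int}\Pi}\big\{p\cdot q-\delta R_v(p)\big\}+D\alpha(v),\qquad R_v(p)=\sup_{w\ge v}\rho_w(p).$$

We show that it has the required properties when $\delta$ is small and $D$ is large. Below, $\lesssim$ hides constants that depend only on $\Pi$ and $f$.

### 5.2. Proof of Theorem 5.1

The function $\chi$ is decreasing and convex, with
$$\chi'(z)=-\tfrac32e^{-\sqrt z}z^{-1/2},\qquad\chi''(z)=\tfrac34e^{-\sqrt z}\big(z^{-1}+z^{-3/2}\big).$$
It follows that
$$|\chi'(z)|\le2z\chi''(z),\qquad z^2\chi''(z)\le1,\qquad|\chi'(z)|\le1\ \text{ if }z\ge1.\tag{10}$$
Also $-1\le\psi_v\le3$. Since $\chi(1)>1$ and $\chi(4)<1/2$,
$$h(p)\ge4\alpha'(v)\ \Longrightarrow\ \psi_v(p)\le0\ \Longrightarrow\ h(p)\ge\alpha'(v).\tag{11}$$

#### The envelope

As $h$ is concave, $\psi_v$ is $1$-strongly convex. Hence $\rho_v$ and $R_v$ are $\alpha(v)$-strongly convex.

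The function $\psi_v(p)$ is jointly continuous. For fixed $p$, it is strictly decreasing in $v$ and eventually negative. So the *release volume*
$$\tau(p)=\min\{v\ge0:\psi_v(p)\le0\}$$
is finite and continuous in $p$. Because $\partial_w\rho_w=\alpha'(w)\psi_w$, the supremum defining $R_v(p)$ is attained only at $w=\max\{v,\tau(p)\}$. By Danskin's theorem in $p$, and directly in $v$,
$$\nabla R_v(p)=\nabla\rho_w(p)\Big|_{w=\max\{v,\tau(p)\}},\qquad\partial_vR_v(p)=\alpha'(v)\min\{\psi_v(p),0\}.\tag{12}$$
Thus $R_v(p)$ and $\nabla R_v(p)$ do not change until the volume reaches $\tau(p)$.

As $p$ approaches the boundary of $\Pi$, we have $\liminf\rho_w(p)\ge2(\alpha(w)-\alpha(0))$ for every fixed $w$. Since $\alpha$ is unbounded, $R_v(p)\to\infty$. The maximum in Definition 5.3 is therefore attained at a unique interior point $p(q,v)$, characterized by
$$q=\delta\nabla R_v(p).\tag{13}$$
Since $R_v$ is nonincreasing in $v$, these maximizers stay in a compact subset of $\operatorname{int}\Pi$ when $(q,v)$ is bounded. By Danskin's theorem, $p(q,v)$ is continuous and $C$ is $C^1$, with
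$$\nabla_1C=p(q,v),\qquad\nabla_2C=\alpha'(v)\Big(D-\delta\min\{\psi_v(p(q,v)),0\}\Big).$$

#### Worst-case loss, arbitrage, liquidity, and spread

These formulas and strong convexity give conditions (i) and (ii) of Definition 3.1. For (iii), fix a valid state $(q,v)$ and choose $x\in\Pi$ with $x\cdot q=\sigma(q)$. Set $s=4\alpha'(v)/h(0)\in(0,1]$ and $p=(1-s)x$. Concavity gives $h(p)\ge s\,h(0)=4\alpha'(v)$. By (11), $R_v(p)=\rho_v(p)\le3\alpha(v)$. Moreover,
$$\sigma(q)-p\cdot q\le s|q|\lesssim v\alpha'(v)\le\alpha(v).$$
So $C(q,v)\ge\sigma(q)$ when $D$ is large. The market realizes $\alpha$, and Lemma 3.2 gives WCL, ARB, L, and SS.

#### Center-price information incorporation

We first show that, at released prices, the change in the conjugate is controlled by its curvature.

CLAIM 3. *Suppose $\tau(p)\le v$, and put $Q=\nabla^2\rho_v(p)$ and $b=\partial_v\nabla\rho_v(p)$. Then $|b|\lesssim1$, and*
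$$\|Q\|\,(b\cdot y)^2\lesssim y^\top Qy\qquad\text{for all }y\in\mathbb R^k.$$

Write $a=\alpha(v)$, $\epsilon=\alpha'(v)$, $h=h(p)$, and $z_w=h/\alpha'(w)$. By (11), $\epsilon\le h\le1$. Differentiation gives
$$Q=aI+J\,\nabla h\nabla h^\top+K\,(-h\nabla^2h),$$
where
$$J=\frac1{h^2}\int_0^v\alpha'(w)\,z_w^2\,\chi''(z_w)\,dw,\qquad K=\frac1{h^2}\int_0^v\alpha'(w)\,z_w\,|\chi'(z_w)|\,dw.$$
By (10), $K\le2J$ and $J\le a/h^2$, so $\epsilon^2J\le a$. By Lemma 3.5, $\nabla h$ is bounded, and $-h\nabla^2h$ is bounded and positive semidefinite. Hence
$$\|Q\|\lesssim a+J,\qquad y^\top Qy\ge a|y|^2+J(\nabla h\cdot y)^2.$$
Next, $b=\epsilon p+\chi'(h/\epsilon)\nabla h$ with $|\chi'(h/\epsilon)|\le1$. So $|b|\lesssim1$ and $(b\cdot y)^2\le2\epsilon^2|y|^2+2(\nabla h\cdot y)^2$. Therefore
$$(a+J)(b\cdot y)^2\lesssim a|y|^2+\epsilon^2J|y|^2+J(\nabla h\cdot y)^2\lesssim y^\top Qy,$$
which proves the claim.

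Now fix a state $(q,v)$ and a bundle $r$. For $t\in[0,1]$, let $v_t=v+tf(r)$ and $p_t=p(q+tr,v_t)$. It suffices to show that, for each $t_0<1$, there are $t>t_0$ arbitrarily close to $t_0$ with $r\cdot p_t\ge r\cdot p_{t_0}$. Indeed, by continuity there is a largest $t$ with $r\cdot p_t\ge r\cdot p_0$, and it must then equal $1$.

*Case 1: $\tau(p_t)>v_t$ for some $t>t_0$ arbitrarily close to $t_0$.* For such $t$, (12) gives $\nabla R_{v_t}(p_t)=\nabla R_{v_{t_0}}(p_t)$. By (13) and convexity,
$$(t-t_0)\,r\cdot(p_t-p_{t_0})=\delta\big(\nabla R_{v_{t_0}}(p_t)-\nabla R_{v_{t_0}}(p_{t_0})\big)\cdot(p_t-p_{t_0})\ge0.$$

*Case 2: $\tau(p_t)\le v_t$ on an interval $(t_0,t_1)$.* On this interval, $q+tr=\delta\nabla\rho_{v_t}(p_t)$. By the implicit function theorem, $p_t$ is $C^1$ there, and
$$r=\delta Q\dot p+\delta f(r)\,b,$$
with $Q$ and $b$ evaluated at $(p_t,v_t)$. Since $|b|\lesssim1$, the last term has $f$-norm at most $f(r)/2$ when $\delta$ is small. Thus
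$$f(r)\lesssim\delta|Q\dot p|\le\delta\,\|Q\|^{1/2}\,(\dot p^\top Q\dot p)^{1/2}.$$
Claim 3 now gives $f(r)\,|b\cdot\dot p|\lesssim\delta\,\dot p^\top Q\dot p$. For $\delta$ small enough, depending only on $\Pi$ and $f$,
$$r\cdot\dot p=\delta\big(\dot p^\top Q\dot p+f(r)\,b\cdot\dot p\big)\ge0.$$
By continuity at $t_0$, we get $r\cdot p_t\ge r\cdot p_{t_0}$ on $(t_0,t_1)$.

The two cases are exhaustive, so CII holds. □

## 6. OTHER CONSIDERATIONS

*Exponential tails.* A particular potential can do much worse than Theorem 4.1 allows. For AFLV's logistic example, apply Lemma 4.2 with $x=(1,y)$ and $n=(0,1)$. For any norm, CII forces $\alpha'(v)=O(e^{-cX(v)})$ for some $c>0$. If $\alpha(v)=o(v)$, Theorem 4.1(a) gives $X(v)=v^{1-o(1)}$, so $\alpha$ is bounded. This potential therefore violates CII under every liquidity schedule.

*Curved price spaces.* The flat face in Theorem 4.1(a) cannot simply be dropped. Let $\Pi$ be the Euclidean unit ball, $f$ the Euclidean norm, and $U(x)=\sqrt{1+|x|^2}$. Then $x$ lies in the eigenspace of the least eigenvalue of $\nabla^2U(x)$. So (3) holds with $\kappa=1$ whenever $\theta\le1$, and the conjecture is true for this market.

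*Constants and computation.* Our optimality statements concern orders of growth in $v$ for a fixed price space and norm. We have not optimized the dependence on $k$, and we make no claim that envelope prices can be computed efficiently in combinatorial markets.

## APPENDIX

## A. PROOFS OF RESULTS IN SECTION 3

### A.1. Proof of Lemma 3.2

By (iii), the loss is at most $C(0,0)$. By (ii), a sequence of purchases with sum $r$ costs at least $C(q+r,v)-C(q,v)$. By (i) and the mean value theorem, this equals $p\cdot r$ for some $p\in\Pi$, which gives ARB.

For any $r$ and any $u\ge0$, conditions (i) and (ii) give
$$\big|C(q+r,v+u)-C(q,v)-\nabla_1C(q,v)\cdot r\big|\le A|r|^2/\alpha(v)+Au\,\alpha'(v).$$
So for fixed $r$ and $r'$, both $N(r;q,v)$ and $N(r;q+r',v+f(r'))$ equal $\nabla_1C(q,v)\cdot r+o(1)$, uniformly in $q$. This gives L and SS. □

### A.2. Proof of Lemma 3.3

Choose $e$ with $f(e)=1$ and $d:=\sigma(e)+\sigma(-e)>0$. Let $\eta=\min\{1,d/(2A|e|^2)\}$ and $t=\eta\min\{\alpha(v),v\}$. The states $(\pm te,v)$ are valid, so (i) and WCL give
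$$2C(0,v)\ge C(te,v)+C(-te,v)-\frac{At^2|e|^2}{\alpha(v)}\ge\frac{td}2-O(1).$$
This is the first assertion.

Under L and SS,
$$C(0,v+2)-C(0,v)=N(e;0,v)+N(-e;e,v+1)\to0.$$
Hence $C(0,v)=o(v)$, and so $\alpha(v)=o(v)$. Finally, if $\alpha$ is a schedule and $\nabla_2C(0,v)=o(\alpha'(v))$, then $C(0,v)=o(\alpha(v))$, contradicting the first assertion. □

### A.3. Proof of Lemma 3.4

Convexity, homogeneity, and the Lipschitz property are inherited from $\gamma$. The defining expectation is convex and even in $t\in\mathbb R$, so it is nondecreasing for $t\ge0$.

For $t>0$, write $\Gamma$ as a convolution and differentiate the Gaussian density. This proves smoothness, and expresses each second partial derivative as $t^{-2}\,\mathbb E[\gamma(x+t\xi)P(\xi)]$ for a fixed polynomial $P$. The same formula for a constant function shows that $\mathbb EP(\xi)=0$. We may therefore subtract $\gamma(x)$ inside the expectation, and the Lipschitz property gives the bound $O(1/t)$.

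Finally, let $r\ne0$. On every line in direction $r$, the function $\gamma$ is convex with limiting slopes $-\gamma(-r)<\gamma(r)$. Its convolution with a one-dimensional Gaussian thus has a strictly positive second derivative. Averaging over the component of $\xi$ orthogonal to $r$ gives $r^\top\nabla_x^2\Gamma\,r>0$. □

### A.4. Proof of Lemma 3.5

Apply Lemma 3.4 to the gauge $\gamma$ of $\Pi$, which is the support function of its polar. Put $F(p,t)=t+\Gamma(p,t)$. For $p\in\operatorname{int}\Pi$, we have $F(p,0)=\gamma(p)<1$ and $\partial_tF\ge1$. So $F(p,t)=1$ has a unique solution $t=h(p)$, and $0<h(p)\le1-\gamma(p)$.

The set $\{(p,t):t\ge0,\ F(p,t)\le1\}$ is convex, so $h$ is concave. By the implicit function theorem, $h$ is smooth, with
$$\nabla h=-\frac{\nabla_pF}{\partial_tF},\qquad y^\top\nabla^2h\,y=-\frac{(y,\nabla h\cdot y)^\top\,\nabla^2F\,(y,\nabla h\cdot y)}{\partial_tF}.$$
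At $(p,h(p))$, Lemma 3.4 gives $|\nabla_pF|=O(1)$ and $\|\nabla^2F\|=O(1/h)$. Both bounds on $h$ follow. □
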